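# On the nonexistence of short admissible pivot sequences under either half of the least-index rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukuda and Terlaky proved that a feasible system of linear inequalities in $n$ nonnegative variables can be solved from any basis by at most $n$ admissible pivots. Their proof uses a known solution to select both the row and the column of each pivot. We show that no bound polynomial in the dimensions remains valid if either selection is left to the least-index rule.

We construct feasible systems with $n$ variables and at most $n^4$ inequalities on which every admissible sequence from the slack basis that uses least-index rows needs $2^{(1/4-o(1))n}$ pivots, however the columns are chosen. With $m\ge n^4$ inequalities the bound is $m^{\Omega(n/\log n)}$, and this exponent is optimal up to the logarithmic factor. A dual family, with $n+1$ inequalities in at most $m$ variables, gives the same bounds for least-index columns and arbitrary rows. Thus each half of Bland's rule alone can force exponentially many degenerate simplex pivots. The data are rational but have exponentially many digits, so the results concern bounds in the dimensions and not in the bit length.

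## 1 Introduction

We study the linear feasibility problem

$$Ax\le b,\qquad x\ge 0, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. A pivot in a dictionary of (1) is *admissible* if the basic variable of its row is negative and the pivot entry is positive. It involves two decisions: an infeasible row, and then a column.

Fukuda and Terlaky [10, Theorem 2.2] proved that if (1) is feasible, then at most $n$ admissible pivots lead from any basis to a feasible one. They also obtained the bound $m+n$ for linear programs with an optimal solution, extending work of Fukuda, Lüthi and Namiki [9]. A solution known in advance guides both decisions.

At the other extreme, the least-index criss-cross method [16] takes the first eligible row and the first eligible column. On (1) it is the dual form of Bland's rule [5]. These methods are finite, but they can take exponentially many pivots [1, 8, 14]. We consider the cases in between:

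> (\*) Suppose that one decision follows the least-index rule, and the other is made optimally with full knowledge of the problem. Is there still an admissible sequence of length polynomial in $m$ and $n$?

For finiteness, control of one decision is enough. The lexicographic rule [6] prevents cycling through the column alone, and parametric rules [13] do so through the row alone. For the length, the answer is negative in both cases. Let $n\ge22$, $k\ge n$ and

$$d=\left\lfloor \frac{n}{4\lceil\log_2 n\rceil+2}\right\rfloor .$$

**(a)** Some feasible system with $n$ variables and at most $kn^3$ inequalities needs at least $k^d$ pivots from the slack basis under the least-index row rule, for every choice of columns (Theorem 3.1).

**(b)** Some feasible system with $n+1$ inequalities and at most $kn^3$ variables needs at least $k^d$ pivots from a given basis under the least-index column rule, for every choice of rows. Without the rule, one admissible pivot solves it (Theorem 3.4).

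These statements do not follow from the examples of Avis and Chvátal [1], Roos [14], or Fukuda and Kaluzny [8], in which both decisions are prescribed. Recent lower bounds for whole classes of simplex rules [2, 4, 7] leave the second decision to the ratio test. In (a) there is no ratio test. A free column amounts to a dual simplex method whose objective may be replaced before every pivot, subject only to dual feasibility. The known linear bounds on degenerate simplex pivots [3, 12, 15] control both decisions, as [10] does.

As in the examples that descend from Klee and Minty [11], we make the method solve a subproblem, undo that work, and solve it again. The difficulty is that whoever chooses the columns can protect any one variable from being reset. We therefore let the variables play a knockout tournament in which the column choices decide the matches. Whatever the outcome, all losers are reset. Only the champion and $O(\log n)$ auxiliary variables are withheld from the repetition.

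Section 1.1 introduces the terminology. Section 2 builds the system and follows its pivot sequences. Section 3 derives the lower bounds, and Section 4 states what remains open.

### 1.1 Notation and forced pivots

We regard (1) as an ordered list of affine functions $f_1,\dots,f_{n+m}$ on $\mathbb R^n$ that are required to be nonnegative. The first $n$ are $x_1,\dots,x_n$, and the others are the slacks. Multiplying a function by a positive number changes no sign in any dictionary, and we do so freely.

A *nonbasis* $N$ is a set of $n$ functions of the list with independent linear parts. Its *point* is their common zero. Every affine function $f$ has a unique *row*

$$f=\beta+\sum_{f_s\in N}\alpha_s f_s ,$$

and $f$ is *violated* if $\beta<0$. In an admissible pivot, a violated function of the list *replaces* some $f_s\in N$ with $\alpha_s>0$. If the system is feasible, such an $f_s$ exists. A *least-index sequence* always takes the first violated function, makes any admissible replacement, and stops when nothing is violated.

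An affine function is *implied* at $N$ if its row has $\beta\ge0$ and all $\alpha_s\ge0$. A pivot is *forced* if its row has exactly one positive $\alpha_s$. We use two facts about feasible systems.

**(F1)** If a violated function equals $f_s-g+\text{const}$, where $f_s\in N$ and $g$ is implied, then its pivot is forced and replaces $f_s$. Indeed, no other coefficient can be positive.

**(F2)** Implied functions remain implied after a forced pivot. Indeed, solving the pivot row for $f_s$ shows that $f_s$ is implied at the new nonbasis.

## 2 The construction

Fix $n\ge22$ and $k\ge n$, and put

$$R=\lceil\log_2n\rceil,\qquad q=2R+1,\qquad M=3R,\qquad d=\lfloor n/(2q)\rfloor,\qquad T=2dk .$$

Then $2q\le n$, so $d\ge1$ and $R<n/4$. Choose disjoint *groups* $Q_1,\dots,Q_{2d}\subseteq\{1,\dots,n\}$ of size $q$.

### 2.1 The system

Define scales by downward recursion:

$$\lambda_{T+1}=n^{-2},\qquad \theta_t=\lambda_{t+1}/n^4,\qquad \lambda_t=\theta_t^{\,q+1}\qquad(t=T,\dots,1).$$

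Put $\lambda_0=0$ and

$$S=1+\sum_{v=1}^n x_v,\qquad u^t_v=x_v-\lambda_tS .$$

The list consists of $x_1,\dots,x_n$, then *stages* $1,\dots,T$, and finally $u^{T+1}_1,\dots,u^{T+1}_n$.

Stage $t$ uses the group $Q(t)=Q_j$ with $j\equiv t \pmod{2d}$. Write $Q(t)=\{v_1,\dots,v_q\}$, and call the remaining indices *contestants*. Suppressing $t$, we introduce the *scaled variables*

$$y_p=u^t_{v_p}/\theta^{\,p}\quad(1\le p\le q),\qquad U_i=u^t_i/\lambda\quad(i\notin Q(t)).$$

We call $y_1,\dots,y_{2R}$ the *clocks* and $h=y_q$ the *hub*. Put $y_0=1$ and $Y=y_1+\dots+y_q$.

An *$r$-bracket* is a class of indices $i$ with the same value of $\lfloor(i-1)/2^r\rfloor$. Two distinct contestants *meet in round $r$* if $r$ is the least number for which they share an $r$-bracket. For contestants $i$ and rounds $r=1,\dots,R$, starting from $a_i^0=U_i$, define

$$
\begin{aligned}
e_i^r&=a_i^{r-1}+M(1-y_{2r-2}),\\
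\sigma_{ij}&=e_i^r+e_j^r-3\qquad\text{if $i<j$ meet in round $r$},\\
a_i^r&=e_i^r-1-2y_{2r-1}-2^{r-1}h,\\
l_i^r&=e_i^r-3+2y_{2r-1}+2^{r-1}h+M(1-y_{2r-1})-My_{2r}.
\end{aligned}
$$

The $e_i^r$ are only abbreviations, and $\sigma_{ji}$ means $\sigma_{ij}$. The *match functions* $\sigma_{ij}$, $a_i^r$, $l_i^r$ (with $r\ge1$) represent a match, a win and a loss. The *ticks* and the *guards* are

$$\tau_p=y_p-y_{p-1}\ \ (1\le p\le 2R),\qquad \tau_q=h-n^2y_{2R}+2-S,\qquad g_i=U_i-6n(Y-2R).$$

We arrange these functions in blocks:

- $B_{2r-1}$ lists the $\sigma_{ij}$ of round $r$, then all $a_i^r$, then $\tau_{2r-1}$.
- $B_{2r}$ lists all $l_i^r$, then $\tau_{2r}$.
- $B_q$ consists of $\tau_q$.

Stage $t$ is the list

$$u^t_1,\dots,u^t_n,\quad\text{all guards},\quad B_q,\ B_{q-1},\ \dots,\ B_1 .$$

The blocks will be used in the order $B_1,\dots,B_q$. Since they are listed in reverse, a block that has been used does not interfere if it becomes violated again.

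The following properties are read off from the definitions.

**(C1)** In a match function, the coefficients of $y_1,\dots,y_q$ have absolute value at most $2n$, and the constant term is at least $-3$.

**(C2)** In $a_i^r$ and $l_i^r$, the coefficients of the clocks lie in $[-M,0]$. The coefficient of $h$ is $1-2^r$ in $a_i^r$ and $+1$ in $l_i^r$.

Each function has an *owner*. The index $v$ owns $u_v^t$, the index $v_p$ owns $\tau_p$, and the contestant $i$ owns $g_i$, $a_i^r$, $l_i^r$ and $\sigma_{ij}$ for $j>i$. To *normalize* a function, multiply a tick $\tau_p$ by $\theta^p$, and a guard or match function by $\lambda$. We regard the functions $u_v^0=x_v$ as stage $0$.

**Lemma 2.1** *Let $f$ be a normalized function of stage $t$, $0\le t\le T$, with owner $v$. As a function of $x$, the difference $f-u_v^{t+1}$ has positive coefficients and a positive constant term.*

*Consequently, wherever all $u_v^{t+1}$ are nonnegative, so are all functions of stages $0,\dots,t$. In particular the system is feasible.*

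**Proof.** For $t=0$ the difference is $\lambda_1S$. Let $t\ge1$. By (C1), $f$ is the sum of the following terms:

- $u_v^t$, and possibly a second $u^t_j$;
- at most $q$ terms $\varepsilon u^t_w$ with $|\varepsilon|\le n^2\theta$;
- a constant that is at least $-\theta$, and possibly $-\theta^qS$.

For $x\ge0$ we have $S\ge1$ and $-\lambda S\le u^t_w\le S$. Therefore

$$f\ \ge\ x_v-(2\lambda+qn^2\theta+2\theta)S\ \ge\ x_v-n^3\theta S\ \ge\ u_v^{t+1}+\tfrac12\lambda_{t+1}S .$$

An affine inequality that holds on the nonnegative orthant holds coefficientwise. This proves the first claim.

If all $u_v^{t+1}\ge0$, then $S=(1+\sum_v u_v^{t+1})/(1-n\lambda_{t+1})>0$, and so $x\ge0$. Hence all functions of stage $t$ are nonnegative, including the $u_v^t$, and we continue downward. The common zero of the $u_v^{T+1}$ is thus a feasible point. ∎

### 2.2 The tournament

Let $P\subseteq\{1,\dots,n\}$, and let $\Pi$ be a set of $|P|$ functions of the list. We say that $\Pi$ *pins $P$ at level $t$* if, for every $w\in P$,

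$$x_w=\mu_wS+\pi_w,\qquad \lambda_t\le\mu_w\le\frac1{10n},$$

where $\pi_w$ is a nonnegative combination of $\Pi$ plus a constant in $[0,\frac1{10n}]$. Then $\Pi$ also pins $P$ at every lower level. Indices outside $P$ are *free*. Put

$$N_t(\Pi)=\Pi\cup\{u_v^t: v\notin P\}.$$

Adding the expressions for all $x_v$ gives, for every $t$, an identity

$$(1-\nu)S=1+\sum_{w\in P}\pi_w+\sum_{v\notin P}u_v^t\qquad\text{with }0\le\nu\le\tfrac1{10}. \tag{2}$$

**Lemma 2.2** *Let $1\le t\le T$, let $\Pi$ pin $P$ at level $t+1$, and suppose that $Q(t)\cap P=\emptyset$. Every least-index sequence from the nonbasis $N_t(\Pi)$ reaches $N_0(\Pi')$, where*

$$\Pi'=\Pi\cup\{\tau_1,\dots,\tau_q,a_c^R\},\qquad P'=P\cup Q(t)\cup\{c\}$$

*for some free contestant $c$, and $\Pi'$ pins $P'$ at level $t$. If no contestant is free, $c$ and $a_c^R$ are omitted.*

**Proof.** The sequence will pass through phases $p=1,\dots,q$. In phase $p$, the nonbasis contains $\Pi$, the ticks $\tau_1,\dots,\tau_{p-1}$ and the functions $y_p,\dots,y_q$, and every free contestant has $0\le U_i\le6R$. The nonbasis $N_t(\Pi)$ is in phase 1. We shall use the identity

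$$y_j=1+\tau_1+\dots+\tau_j\qquad(0\le j\le 2R). \tag{3}$$

It shows that $y_j=1$ for $j<p$ in phase $p$, while $y_j=0$ for $j\ge p$.

*Step 1. In phase $p$, the first violated function lies in $B_p$.*

By (2) and $\theta\le n^{-6}$, we have $1\le S\le2$. For $w\in P$ it follows that $u_w^t\ge\lambda_{t+1}-\lambda_t\ge n\theta$, so $U_w\ge n\ge 3R$. Thus all $u_v^t$ are nonnegative, and by Lemma 2.1 so are all earlier functions. The guards are nonnegative because $Y\le2R$.

Consider a block $B_j$ with $j>p$. Here $y_{j-1}=y_j=h=0$, so its tick has the value $0$ or $2-S\ge0$. Moreover $a_i^{r}\ge U_i-3r\ge-3r$ for all $i$ and $r$.

- If $j=2r-1$, then $e_i^r\ge M-3(r-1)\ge3$, so all match functions of $B_j$ are positive.
- If $j=2r$, then $l_i^r\ge-3(r-1)-3+M\ge0$.

Finally, $\tau_p$ is violated. This proves the claim.

*Step 2. The rounds.*

We maintain the following invariant at the start of phase $2r-1$. Every free contestant $i$ is of one of two kinds:

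- *active*: $a_i^{r-1}$ is in the nonbasis, and $U_i=3(r-1)$;
- *retired*: $l_i^{r'}$ is in the nonbasis for some $r'<r$, and $3R\le U_i\le6R$.

In addition, each $(r-1)$-bracket that contains a free contestant contains exactly one active contestant. The invariant holds for $r=1$.

During phases $2r-1$ and $2r$, the value of $e_i^r$ is $U_i-3(r-1)$. It starts at $0$ for active contestants. It is at least $3$ for retired and pinned contestants, so they occur in no violated match function of the current block. By Step 1 the round proceeds as follows.

1. **Matches.** The violated $\sigma_{ij}$ in $B_{2r-1}$ are those in which $i$ and $j$ are both active. These pairs are disjoint. By (3), the row is
$$\sigma_{ij}=-3+a_i^{r-1}+a_j^{r-1}-2M(\tau_1+\dots+\tau_{2r-2}).$$
There are two admissible columns. The contestant whose function is replaced is the *loser*, and its value of $e^r$ becomes $3$. All other active contestants, including unopposed ones, are *winners* and keep $e^r=0$.

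2. **Wins.** Now $a_i^r$ is violated exactly for the winners. Its row is
$$a_i^r=-1+a_i^{r-1}-M(\tau_1+\dots+\tau_{2r-2})-2y_{2r-1}-2^{r-1}h,$$
so it must replace $a_i^{r-1}$. The winner gets $e^r=1$ and its opponent gets $e^r=2$. No function of the block becomes violated.

3. **First tick.** By (3) and (F1), $\tau_{2r-1}$ must replace $y_{2r-1}$. Winners now have $e^r=3$, and losers have $e^r=0$.

4. **Losses.** In phase $2r$ the value of $l_j^r$ is $e_j^r-1$, so it is violated exactly for the losers. If $j$ lost to $i$, its row is
$$l_j^r=-1+\sigma_{ij}-a_i^r-M(\tau_1+\dots+\tau_{2r-1})-My_{2r}.$$
It must replace $\sigma_{ij}$, and $e_j^r$ becomes $1$.

5. **Second tick.** The tick $\tau_{2r}$ must replace $y_{2r}$. Winners keep $U_i=3r$. Losers move to $U_j=3(r-1)+1+M\in[3R,6R]$, and they stay there as long as $h=0$.

This restores the invariant. After round $R$, at most one contestant is active. It is the champion $c$.

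*Step 3. The last tick.*

In phase $q$, the first violated function is $\tau_q=h-n^2y_{2R}+2-S$. By (C2) and (3), the row of each free $u_v^t$ has nonnegative coefficients, except possibly at $h$. By (2), the same holds for $S$. Hence $\tau_q$ must replace $h$. The nonbasis now consists of $\Pi'$ and one function $l_j=l_j^{r'}$ for each retired $j$.

We check that $\Pi'$ pins $P'$ at level $t$. We have

$$x_{v_p}=\theta^py_p+\lambda S,\qquad x_c=\lambda(U_c+S),\qquad h=\tau_q+n^2y_{2R}-2+S. \tag{4}$$

By (C2), $U_c$ equals $3R+a_c^R+(2^R-1)h$ plus a nonnegative combination of the $y_p-1$ with $p\le2R$. Substituting (3) yields expressions of the required form. The coefficients of $S$ are at least $\lambda$, and the constants are nonnegative. All these numbers are at most $3n^3\theta\le\frac1{10n}$.

*Step 4. The reset.*

For a retired $j$, (C2) gives

$$U_j=l_j-h+\rho_j+\sum_{p\le2R}\gamma_p(y_p-1),\qquad 3R\le\rho_j\le6R,\quad 0\le\gamma_p\le M .$$

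Now substitute $h$ from (4) into $x_j/\lambda=U_j+S$. The term $S$ cancels:

$$x_j/\lambda=(\rho_j+2-n^2)+l_j-\tau_q-n^2(y_{2R}-1)+\sum_{p\le2R}\gamma_p(y_p-1). \tag{5}$$

By (3), this gives the row of $x_j$ for as long as $l_j$ and $\Pi'$ are in the nonbasis. Its constant lies in $(-n^2,0)$. For $p\le 2R$, the coefficient of $\tau_p$ is at most $2RM-n^2<0$. Thus $x_j$ is violated and can replace only $l_j$.

After any number of these replacements, each retired $x_j$ lies in $[-n^2\lambda,0]$. Identity (2), applied to $P'$ with $t=0$, gives $S>0$. Hence $x_w\ge0$ for all $w\in P'$. Since $x_1,\dots,x_n$ head the list, the sequence makes precisely these replacements and arrives at $N_0(\Pi')$. ∎

We call the part of a sequence described in Lemma 2.2 a *tournament*.

### 2.3 Leaving a stage

The guards close a stage whose tournament is over, or whose group contains a pinned index.

**Lemma 2.3** *Let $0\le t\le T$, and let $\Pi$ pin $P$ at level $t+1$. Every least-index sequence reaches $N_{t+1}(\Pi)$ if it starts at one of the following nonbases:*

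*(i) $N_0(\Pi)$, when $t=0$;*

*(ii) $N_t(\Pi)$, when $t\ge1$ and $Q(t)\cap P\ne\emptyset$;*

*(iii) $N_t(\Pi')$, when $t\ge1$, $Q(t)\cap P=\emptyset$, and $\Pi'$ is as in Lemma 2.2.*

**Proof.** In each case the starting nonbasis consists of $\Pi$ and one function $\varphi_v$ owned by $v$ for each $v\notin P$. This function is $u_v^t$, a tick, or $a_c^R$.

By (2), $S-1$ is implied at the start. Hence so are all $x_v$, all $u_v^t$, and $u_w^{t+1}$ for $w\in P$. For $t\ge1$, the function $Y-4R$ is also implied. In case (ii) this holds because a pinned member of $Q(t)$ has scaled value at least $n$. In case (iii) it follows from (4). We shall see that all pivots are forced, so by (F2) these functions remain implied.

Suppose that $\varphi_v\ne u_v^{t+1}$ for some $v\notin P$. Then $u_v^{t+1}$ is violated, by Lemma 2.1. All functions up to $u_n^t$ are nonnegative. If $t\ge1$ and no guard is violated, then every contestant satisfies

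$$U_i\ge6n(Y-2R)\ge3nY\ge2nY+3,$$

and by (C1) no match function of stage $t$ is violated. So the first violated function $f$ is a guard of stage $t$, a tick of stage $t$, or one of the $u^{t+1}_v$.

Let $v$ be the owner of $f$. Lemma 2.1 gives $u_v^{t+1}<0$. Therefore $v\notin P$ and $\varphi_v\ne u_v^{t+1}$. There are three cases.

- If $f=g_v$, then $\varphi_v$ is $U_v$ or $a_v^R$. By (C1), $\varphi_v-f$ is a constant plus a nonnegative combination of $y_1,\dots,y_q$.
- If $f=\tau_p$, then $\varphi_v=y_p$. Here $\varphi_v-f$ is a constant plus a nonnegative combination of the clocks and $S$.
- If $f=u_v^{t+1}$, then after normalization $\varphi_v-f$ is a positive combination of $1,x_1,\dots,x_n$, by Lemma 2.1.

By (F1), the pivot is forced and $f$ becomes the new $\varphi_v$. Each $\varphi_v$ changes at most twice, so the sequence reaches $N_{t+1}(\Pi)$. ∎

**Lemma 2.4** *Let $0\le t\le T$, and let $\Pi$ pin $P$ at level $t+1$. Every least-index sequence from the nonbasis $N_0(\Pi)$ reaches $N_{t+1}(\Pi)$. If $t\ge1$, it passes through $N_t(\Pi)$. If moreover $Q(t)\cap P=\emptyset$, it has the form*

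$$N_0(\Pi)\ \longrightarrow\ N_t(\Pi)\ \xrightarrow{\ \text{tournament}\ }\ N_0(\Pi')\ \longrightarrow\ N_t(\Pi')\ \longrightarrow\ N_{t+1}(\Pi). \tag{6}$$

**Proof.** We use induction on $t$. The case $t=0$ is Lemma 2.3(i). For $t\ge1$, the induction hypothesis leads to $N_t(\Pi)$. If $Q(t)$ meets $P$, apply Lemma 2.3(ii). Otherwise apply Lemma 2.2, then the induction hypothesis to $\Pi'$, and then Lemma 2.3(iii). ∎

## 3 The lower bounds

### 3.1 Least-index rows

It remains to count the tournaments.

**Theorem 3.1** *Let $n\ge22$, $k\ge n$ and $d=\lfloor n/(4\lceil\log_2n\rceil+2)\rfloor$. There is a feasible system (1) with rational data, $n$ variables and $m\le kn^3$ inequalities that has the following property. Every admissible pivot sequence from the slack basis to a feasible basis that always uses the infeasible row of least index has at least $k^d$ pivots.*

**Proof.** Take the system of Section 2. A stage has at most $2n+\binom n2+2Rn\le2n^2$ functions, and $T\le nk/11$. Hence $m\le kn^3$.

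The slack basis has the nonbasis $N_0(\emptyset)$. By Lemma 2.4, every least-index sequence continues from there to $N_{T+1}(\emptyset)$.

Let $F(t,P)-1$ be the least number of tournaments in a least-index sequence from $N_0(\Pi)$ to $N_{t+1}(\Pi)$. The minimum is taken over all such sequences and all $\Pi$ that pin $P$ at level $t+1$; an empty minimum is $\infty$. By Lemma 2.4, $F(t,P)\ge F(t-1,P)$. If $Q(t)\cap P=\emptyset$, then (6) gives

$$F(t,P)\ \ge\ F(t-1,P)+\min_{P'}F(t-1,P'). \tag{7}$$

Here $P'$ adds $Q(t)$ and at most one further index to $P$. So $P'$ meets at most two more groups than $P$ does.

For $0\le j\le k$ and $0\le i\le d$, let $G(j,i)$ be the minimum of $F(2dj,P)$ over all $P$ that are disjoint from at least $2i$ groups. Any $2d$ consecutive stages use each group once. For such a $P$, inequality (7) therefore applies to at least $2i$ of them, and

$$G(j,i)\ \ge\ G(j-1,i)+2i\,G(j-1,i-1)\qquad(i,j\ge1).$$

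Since $G\ge1$, induction gives $G(j,i)\ge2^i\,j(j-1)\cdots(j-i+1)$. As $k\ge2d$,

$$F(T,\emptyset)\ \ge\ G(k,d)\ \ge\ \bigl(2(k-d+1)\bigr)^d\ >\ k^d .$$

So there are at least $k^d$ tournaments, and each contains a pivot. ∎

**Remark 3.2** *For $k=n$ we obtain $2^{(1/4-o(1))n}$ pivots with at most $n^4$ inequalities. If $m\ge n^4$ inequalities are allowed, the choice $k=\lfloor m/n^3\rfloor$ gives $m^{\Omega(n/\log n)}$. The least-index criss-cross method never repeats a basis [16], so a least-index sequence with at most $\binom{m+n}{n}=m^{O(n)}$ pivots always exists.*

The negative coefficients of our functions are very small compared with the positive coefficient of the owner. Nevertheless, apart from degeneracy, an example of this kind must have some.

**Proposition 3.3** *Suppose that (1) is feasible, that $A\le0$, and that at most $n$ of the $f_j$ vanish at any point. Then some least-index sequence from the slack basis has at most $m$ pivots.*

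**Proof.** We work backward from a feasible nonbasis $N^{n+m}$. Suppose that $j>n$ and that $N^j\subseteq\{f_1,\dots,f_j\}$ is feasible for these $j$ functions. If $f_j\notin N^j$, put $N^{j-1}=N^j$.

Otherwise decrease $f_j$ while keeping the rest of $N^j$ at zero. Since $f_j$ has nonnegative coefficients, some coordinate decreases. So a first function $f_i$ with $i<j$ reaches zero, and the step is positive by nondegeneracy. Let $N^{j-1}$ be $N^j$ with $f_i$ in place of $f_j$. At $N^{j-1}$ the first violated function is $f_j$, and the pivot back to $N^j$ is admissible.

Finally, $N^n=\{x_1,\dots,x_n\}$. ∎

### 3.2 Least-index columns

Passing to the Farkas alternative exchanges the two decisions.

**Theorem 3.4** *Let $n$, $k$ and $d$ be as in Theorem 3.1. There are a feasible rational system with $n+1$ inequalities in at most $kn^3$ nonnegative variables, an ordering of its variables and slacks, and a starting basis with the following properties.*

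*(i) One admissible pivot leads to a feasible basis.*

*(ii) Every admissible sequence to a feasible basis that always uses the least-index admissible column of the chosen row has at least $k^d$ pivots.*

**Proof.** Append the constant function $f_\omega\equiv-1$, where $\omega=n+m+1$, to the list of Theorem 3.1. Consider

$$\sum_{j=1}^{\omega}z_jf_j\equiv-1,\qquad z\ge0 . \tag{8}$$

This identity of affine functions consists of $n+1$ independent equations. Its dictionaries therefore have $n+1$ rows and $m$ columns, so it is a system of the stated size.

Let $N$ be a nonbasis of the list, and let $f_r=\beta+\sum_{f_s\in N}\alpha_sf_s$ be violated. Then $N\cup\{f_r\}$ is a basis of (8), with basic solution

$$z_r=-1/\beta,\qquad z_s=\alpha_s/\beta .$$

Its infeasible rows are exactly the $s$ with $\alpha_s>0$. In particular, it is feasible if and only if $r=\omega$.

Choose an infeasible row $s$. Let $N'$ be $N$ with $f_r$ in place of $f_s$, and let $x'$ be its point. Then $f_s(x')=-\beta/\alpha_s>0$. Evaluating (8) at $x'$ gives the row of $z_s$:

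$$z_s=-\frac{1}{f_s(x')}-\sum_{f_j\notin N\cup\{f_r\}}\frac{f_j(x')}{f_s(x')}\,z_j . \tag{9}$$

The admissible columns are thus the functions violated at $N'$, and column $j$ leads to the basis $N'\cup\{f_j\}$.

Start with $N=\{x_1,\dots,x_n\}$ and its first violated function. Column $\omega$ is always admissible, which proves (i). Under the least-index column rule, the successive sets $N$ form a least-index sequence of the original system. Column $\omega$ is taken only when $N'$ is feasible for that system. Theorem 3.1 now gives (ii). ∎

### 3.3 The simplex method

**Corollary 3.5** *Let $n$, $k$ and $d$ be as in Theorem 3.1. For each restriction below, there are a linear program with an optimal solution and at most $kn^3+n+1$ variables, slacks included, and a feasible basis from which the simplex method needs at least $k^d$ degenerate pivots to reach an optimal basis.*

*(i) The entering variable follows Bland's rule, and ties in the ratio test are broken in any way.*

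*(ii) Ties in the ratio test follow Bland's rule, and any improving variable may enter.*

**Proof.** Write the system of Theorem 3.1, respectively Theorem 3.4, in the form (1), and consider

$$\min\{\,b^Ty \mid A^Ty\ge0,\ y\ge0\,\}.$$

Its dictionaries are the negative transposes of those of (1), and every basic solution is zero. The improving variables correspond to the infeasible rows of (1). The candidates in the ratio test, all tied at zero, correspond to the admissible columns. A basis is optimal exactly when the corresponding basis of (1) is feasible. ∎

**Remark 3.6** *A standard scaling argument transfers the bounds to rules based on magnitudes. Fix $\rho\ge1$ and replace each $f_j$ by $\varepsilon^jf_j$. There are finitely many nonbases, so for small $\varepsilon>0$ the first violation always exceeds $\rho$ times any other. On the scaled system, Theorem 3.1 covers every rule that takes a row whose infeasibility is within a factor $\rho$ of the largest. By (9), Theorem 3.4 likewise covers every rule that takes a pivot entry within a factor $\rho$ of the largest admissible entry in its row.*

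## 4 Summary

The linear bound of Fukuda and Terlaky cannot be strengthened by prescribing either the row or the column through the least-index rule. In both cases the shortest admissible sequence can have length $m^{\Omega(n/\log n)}$, where $m\ge n^4$ and $n$ are, up to an additive 1, the larger and the smaller dimension of the dictionary. Hence no admissible pivot algorithm that keeps one half of the rule, for the given fixed order, is strongly polynomial. This holds whatever information and computation it uses for the other half.

Two limitations remain. In terms of the larger dimension alone, the choice $k=n$ gives $2^{\Omega(m^{1/4})}$ pivots. Also, the number of digits of $\lambda_t$ grows by a factor of about $q+1$ per stage. This does not matter for bounds in $m$ and $n$, but it means that our examples give no superpolynomial bound in the bit length.

**Open Problem 4.1** *Is there a family of feasible systems, of bit length polynomial in $n$, on which every least-index sequence has $2^{\Omega(n)}$ pivots?*

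The factor $\log n$ in our exponent comes from the clocks, which stay pinned after their tournament. We do not know whether it can be removed when $m$ is polynomial in $n$.

## References

[1] D. Avis and V. Chvátal. Notes on Bland's pivoting rule. *Mathematical Programming Study*, 8:24–34, 1978.

[2] A.E. Black. Exponential lower bounds for many pivot rules for the simplex method. arXiv:2403.04886, 2024.

[3] A.E. Black, S. Kafer, and L. Sanità. Escaping degeneracy by following shadow edges. arXiv:2610.12130, 2026.

[4] A.E. Black and L. Xue. Any proof of polynomial Hirsch must be completely incoherent. arXiv:2607.11628, 2026.

[5] R.G. Bland. New finite pivoting rules for the simplex method. *Mathematics of Operations Research*, 2:103–107, 1977.

[6] G.B. Dantzig, A. Orden, and P. Wolfe. The generalized simplex method for minimizing a linear form under linear inequality restraints. *Pacific Journal of Mathematics*, 5:183–195, 1955.

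[7] Y. Disser, G. Loho, M. Maat, and N. Mosis. Lower bounds for ranking-based pivot rules. arXiv:2512.16684, 2025.

[8] K. Fukuda and B. Kaluzny. The criss-cross method can take $\Omega(n^d)$ pivots. In *Proceedings of the 20th Annual Symposium on Computational Geometry*, pages 401–408, 2004.

[9] K. Fukuda, H.-J. Lüthi, and M. Namiki. The existence of a short sequence of admissible pivots to an optimal basis in LP and LCP. *International Transactions in Operational Research*, 4:273–284, 1997.

[10] K. Fukuda and T. Terlaky. On the existence of a short admissible pivot sequence for feasibility and linear optimization problems. *Pure Mathematics and Applications*, 10:431–447, 1999.

[11] V. Klee and G.J. Minty. How good is the simplex algorithm? In O. Shisha, editor, *Inequalities III*, pages 159–175. Academic Press, 1972.

[12] K. Kukharenko and L. Sanità. On the number of degenerate simplex pivots. arXiv:2311.15799, 2023.

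[13] T.L. Magnanti and J.B. Orlin. Parametric linear programming and anti-cycling pivoting rules. *Mathematical Programming*, 41:317–325, 1988.

[14] C. Roos. An exponential example for Terlaky's pivoting rule for the criss-cross simplex method. *Mathematical Programming*, 46:79–84, 1990.

[15] L. Sanità. Polynomial sequences of Simplex pivots on 0/1-polytopes. arXiv:2611.26830, 2026.

[16] T. Terlaky. A convergent criss-cross method. *Optimization*, 16:683–690, 1985.
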